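# The Restart Exponent of First-Order Sparse Reconstruction Below the $l_1$ Threshold for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

2027 January

***Abstract*—We determine how many restarts a first-order method needs in order to use fewer measurements than $l_1$ minimization. The matrix is i.i.d. Gaussian with $m\sim2\beta k\ln(n/k)$ rows, where $0<\beta<1$, $k\to\infty$ and $n/k\to\infty$. Consider noncommunicating runs that each make $T$ adaptive matrix–vector products. For random binary $k$-sparse signals, noise variance $0<\sigma^2=o(k)$ and $T\ln(k/\sigma^2)=o(m)$, accurate reconstruction requires $(n/k)^{(1-\beta+\beta\ln\beta-o(1))k}$ runs. A randomized $q$-term shrinkage iteration with continuation in $q$ comes arbitrarily close to this exponent with a bounded number of iterations per run. It does so for every given $k$-sparse signal and every fixed relative accuracy, provided the relative noise vanishes. For exact recovery of noiseless binary signals by a list of homogeneous convex penalties built from the direction of the first gradient, we show that the optimal exponent is the larger number $(1-\beta)^2$. It is attained by screened subproblems of the $l_1$-$l_{\sigma_q}$ model.**

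***Index Terms*—compressed sensing, difference of norms, $q$-term shrinkage, continuation, query complexity, computational lower bounds**

## I. Introduction

Sparse reconstruction seeks a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from measurements

$$b=Ax+\sigma w. \tag{1}$$

In this paper $A\in\mathbb R^{m\times n}$ and $w\in\mathbb R^m$ have independent standard Gaussian entries, independent of $x$. When $\sigma=0$ and $1\ll k\ll n$, the convex program

$$(l_1)\qquad \min_z\{\|z\|_1:Az=b\}$$

has its phase transition at $m=(2+o(1))k\ln(n/k)$ [2], [13]. Exhaustive search needs far fewer measurements, and nonconvex penalties are meant to close this gap.

Wang [23] proposed the differences of norms $\|z\|_1-\epsilon\|z\|_r$, $r>1$, and

$$(P_{\sigma_q})\qquad \min_z\{\|z\|_1-\epsilon\|z\|_{\sigma_q}:Az=b\},$$

where $\|z\|_{\sigma_q}$ is the sum of the $q$ largest magnitudes. The case $\epsilon=1$ is now called the trimmed lasso [1], [5]. Three features of [23] are our starting point:

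- The model splits into independent weighted $l_1$ problems, as observed there for $q=1$.
- Its proximal map, the $q$-term shrinkage operator, treats entries according to their ranks.
- The resulting algorithm PGGS is run with a continuation that updates $q$ from the previous solution.

The experiments in [23] show recovery from fewer measurements than $(l_1)$ needs, but the theory for the algorithms stops at stationarity. We ask how many independent attempts a given saving in measurements costs, and whether continuation in $q$ is the best way to use them.

There is considerable evidence that such savings are expensive. Gamarnik and Zadik [16] proved an overlap gap property for binary signals when $m$ is a small multiple of $k\ln n$. Bandeira et al. [3] gave low-degree lower bounds for a related detection problem, which approach the $l_1$ threshold for very sparse signals. For proportional dimensions, sharp limits are known for first-order methods with a fixed number of iterations [8], and lower bounds are known for symmetric convex penalties [7]. Optimality properties of $l_1$ among convex penalties appear in [20]. Lower bounds for adaptive matrix–vector products are known for principal components [18] and linear systems [11]. To our knowledge, no earlier result identifies the exponential cost of reconstruction below the $l_1$ threshold.

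Throughout, limits are taken in the regime

$$k\to\infty,\qquad L:=\ln(n/k)\to\infty,\qquad \frac{m}{2kL}\to\beta\in(0,1). \tag{2}$$

Our main result is that reaching relative squared error $D$ takes $\exp([E_\beta(D)+o(1)]kL)$ first-order runs for the hardest signals, where

$$E_\beta(D):=\int_D^1\Big(1-\frac\beta u\Big)_+du=\begin{cases}1-D+\beta\ln D,&\beta\le D\le1,\\ 1-\beta+\beta\ln\beta,&0\le D\le\beta.\end{cases} \tag{3}$$

The lower bound concerns random binary signals, noise $0<\sigma^2=o(k)$, and noncommunicating runs with $o(m/\ln(k/\sigma^2))$ products each. It allows unlimited computation between products and uses no complexity assumption. The upper bound holds for every given sparse signal with $\sigma=o(\|x\|_2)$, and comes from a randomized form of Wang's continuation.

Our second result treats noiseless binary signals and homogeneous convex programs chosen from the direction of $A^Tb$. Here the optimal exponent is $(1-\beta)^2$, so continuation has an exponential advantage over every such list of programs.

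Section II presents the results on first-order methods, and Section III those on convex programs. Section IV compares the exponents, Section V concludes, and Section VI contains the longer proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $1_J$ for the indicator vector of $J$, $A_J$ for the columns indexed by $J$, and $P_Z$ for the projection onto a subspace $Z$. A *random binary signal* is $x=1_S$, with $S$ uniform among the $k$-subsets of $[n]$. "With high probability" means with probability tending to one.

## II. First-order methods with restarts

### A. Recovery analysis

A *run with $T$ products* is a measurable procedure that receives $b$, requests $T\ge1$ products of the form $Az$ or $A^Ty$, and outputs a vector $\hat x$. Each request may depend arbitrarily on $b$, on the earlier answers, and on a random seed independent of $(A,x,w)$. The run may know $n,k,m,\sigma$ and the distribution of $x$.

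We let $N$ runs work on the same data $(A,b)$. They may use different algorithms, but they do not see each other's answers.

*Theorem 2.1:* Assume (2). Let $x$ be a random binary signal, and suppose that

$$0<\sigma^2=o(k),\qquad T\ln(k/\sigma^2)=o(kL). \tag{4}$$

Fix $D\in(0,1)$. If $\limsup \frac{\ln N}{kL}<E_\beta(D)$, then the outputs of any $N$ runs with $T$ products satisfy

$$\mathbb P\Big(\min_{j\le N}\|\hat x_j-x\|^2\le D\|x\|^2\Big)\to0.$$

The algorithms PGGS and MajorP of [23] use two products per iteration. Within the budget (4), the theorem therefore covers them for all $q$, $r$ and $\epsilon$, with any step sizes and continuation rules computed from the answers. It also covers proximal gradient methods for other penalties, message passing, and reweighting schemes with first-order inner solvers.

Since $E_\beta(D)>0$ for every $D<1$, even $e^{o(kL)}$ such runs cannot improve on the zero estimate by a fixed factor.

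*Remark 2.2:* For $\sigma=1$, condition (4) permits $T=o(m/\ln k)$. A condition of this type is necessary, because on the order of $kL/\ln(k/\sigma^2)$ rows of $A$ already allow approximate recovery by exhaustive search; see [17].

### B. Algorithm framework and recovery result

For $\epsilon=1$ and a large penalty parameter, the $q$-term shrinkage operator keeps the entries of ranks $1,\dots,q$ and removes the others. We choose the ranks at random instead, and we retain the indices already chosen. Thus $q_t=|H_t|$ below increases along the run.

**Randomized continuation (RC):**

1. **Start:** Set $x^0=0$ and $H_0=\emptyset$.
2. **For** $t=0,\dots,T-1$:
   - Compute $y=x^t-\frac1mA^T(Ax^t-b)$.
   - Rank the indices outside $H_t$ by decreasing $|y_i|$.
   - Independently for each $\rho$, select the index of rank $\rho$ with probability $p_\rho=1/(L\lceil\rho/k\rceil)$.
   - Add the selected indices to $H_t$ to obtain $H_{t+1}$.
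   - Set $x^{t+1}=y$ on $H_{t+1}$ and $x^{t+1}=0$ elsewhere.

   **End (for)**

Randomized greedy selection appears in [14], and power-law selection of ranks in [6]. Guessing part of a support underlies the subexponential algorithms for sparse PCA in [12]. The next theorem shows that RC, which uses no information about the amplitudes, matches Theorem 2.1.

*Theorem 2.3:* Assume (2), and fix $D\in(0,1)$ and $\eta>0$. There is a constant $T=T(\beta,D,\eta)$ with the following property. Let $x\ne0$ be any deterministic sequence of $k$-sparse vectors, and let $0\le\sigma=o(\|x\|)$. Then there is a deterministic set $H\subseteq\operatorname{supp}(x)$ such that, with high probability over $(A,w)$,

$$\mathbb P\big(H_T=H,\ \|x^T-x\|^2\le D\|x\|^2\ \big|\ A,w\big)\ge e^{-[E_\beta(D)+\eta]kL}.$$

Hence, with high probability, one of $\lceil e^{[E_\beta(D)+2\eta]kL}\rceil$ independent runs of RC has relative squared error at most $D$.

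An accurate output can also be recognized from the data.

*Corollary 2.4:* Under the assumptions of Theorem 2.3, make $\lceil e^{(1-\beta+\beta\ln\beta+\eta)kL}\rceil$ independent runs of RC, each with a sufficiently large constant number of iterations. Among the $k$-sparse outputs, let $\hat x$ minimize $\|A\hat x-b\|$. Then $\|\hat x-x\|^2\le D\|x\|^2$ with high probability.

### C. Choice of $q$: the role of continuation

The following heuristic explains (3). Suppose a fraction $u$ of a binary support remains to be found. At its indices, the gradient has size about $\sqrt{2\beta L/u}$ standard deviations. Roughly $ke^{(1-\beta/u)L}$ false indices look equally good, so each further index costs $(1-\beta/u)L$ in log probability.

Increasing $q$ gradually and recomputing the gradient lowers this cost as $u$ decreases. The cost vanishes at $u=\beta$, which is why $E_\beta(D)$ is constant for $D\le\beta$.

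Related comparisons of entropy with residual size occur in the moment calculations of [16], [17]. The content of Theorem 2.1 is that no other use of the products does better, even along exponentially rare trajectories.

## III. Convex subproblems of the $l_1$-$l_{\sigma_q}$ model

The identity

$$\|z\|_1-\|z\|_{\sigma_q}=\min_{|H|=q}\|z_{H^c}\|_1$$

suggests another strategy: prepare a list of convex programs and solve each one exactly. Exact solvers may read all of $A$, so Theorem 2.1 does not apply to them.

In this section $\sigma=0$, $x$ is a random binary signal, and

$$a:=A^Tb/\|b\|$$

is the negative of the first gradient, normalized by $\|b\|$.

### A. Bound theory

*Theorem 3.1:* Assume (2), let $\sigma=0$, and let $x$ be a random binary signal. Let $f_1,\dots,f_N:\mathbb R^n\to(-\infty,+\infty]$ be convex and positively homogeneous functions that depend measurably on the data through $a$ alone. If

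$$\limsup\frac{\ln N}{kL}<(1-\beta)^2,$$

then with high probability $x$ is not the unique minimizer of any $f_j$ on $\{z:Az=b\}$.

No symmetry or separability is assumed. In particular, the theorem covers arbitrary weights and screening rules computed from $a$.

### B. Algorithm framework and recovery result

We combine marginal screening [15] with $l_1$ minimization for a partially known support [22].

**Screened subproblems:**

1. Set $U=\{i:|a_i-\sqrt{m/k}|\le L^{1/4}\}$ and $\ell=9k/\sqrt L$.
2. **For** each $H$ with $|H|=q$ and $|H\setminus U|\le\ell$, solve

$$\min_z\{\|z_{H^c}\|_1:\ Az=b,\ \operatorname{supp}(z)\subseteq U\cup H\}. \tag{5}$$

These programs belong to the class in Theorem 3.1.

*Theorem 3.2:* Assume (2), let $\sigma=0$, and let $x$ be a random binary signal. Fix $\alpha\in(0,\beta)$ and take $q=\lceil(1-\alpha)k\rceil$. With high probability there are at most $e^{[(1-\alpha)(1-\beta)+o(1)]kL}$ programs (5), and $x$ is the unique minimizer of one of them.

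Letting $\alpha\uparrow\beta$ shows that the exponent in Theorem 3.1 is exact.

## IV. Overall comparison

Continuation can also be used to choose the convex subproblems. This gives a comparison under the same criterion of exact recovery.

*Corollary 4.1:* Assume (2), let $\sigma=0$, let $x$ be a random binary signal, and fix $\eta>0$. Make $\lceil e^{(1-\beta+\beta\ln\beta+\eta)kL}\rceil$ independent runs of RC with a sufficiently large constant $T$. After each run, solve $\min\{\|z_{H_T^c}\|_1:Az=b\}$. With high probability, $x$ is the unique minimizer of one of these programs.

*Proof:* Condition on $S$ and apply Theorem 2.3 with $D=\beta/2$ and $\eta/2$. With high probability some run ends at the deterministic set $H\subseteq S$, and $|S\setminus H|\le Dk$. Put $f(z)=\|z_{H^c}\|_1$. By [9], the squared Gaussian width of the descent cone of $f$ at $x$ is at most

$$\mathbb E\operatorname{dist}^2\big(g,\sqrt{2L}\,\partial f(x)\big)\le k+2L|S\setminus H|+ne^{-L}\le\beta kL+2k,$$

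where $g$ is standard Gaussian. This is $(1/2+o(1))m$, so fact (F4) in Section VI applies. ■

Since $\ln\beta<\beta-1$, we have $1-\beta+\beta\ln\beta<(1-\beta)^2$. Table I evaluates the exponents. Its first row counts all subproblems of $(P_{\sigma_q})$ with $q\approx(1-\beta)k$.

TABLE I
LIMITING VALUES OF $\ln N/(kL)$

| Method | Exponent | $\beta=0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| All subproblems | $1-\beta$ | 0.750 | 0.500 | 0.250 | 0.100 |
| Screened subproblems | $(1-\beta)^2$ | 0.563 | 0.250 | 0.063 | 0.010 |
| Continuation | $1-\beta+\beta\ln\beta$ | 0.403 | 0.153 | 0.034 | 0.005 |

The lower bounds do not conflict with the experiments in [23]. Those use Gaussian amplitudes, orthonormalized rows and a bounded ratio $n/k$.

## V. Conclusion

For Gaussian measurements in the regime (2), under the noise and product budget (4), we have found the worst-case restart exponent of first-order reconstruction at every fixed accuracy. Randomized shrinkage with continuation in $q$ attains it. For noiseless binary signals, the screened $l_1$-$l_{\sigma_q}$ subproblems have the best exponent among homogeneous convex programs chosen from $A^Tb/\|b\|$, and continuation improves on them exponentially.

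These results do not give lower bounds for arbitrary algorithms with full access to $A$. The exponents for proportional dimensions and for particular nonbinary amplitude distributions are also left open.

## VI. Proofs

We use Gaussian concentration for Lipschitz functions and four standard facts. Below, $g$ and $g'$ are independent standard Gaussian vectors.

**(F1)** For $p\le m$, the singular values of an $m\times p$ standard Gaussian matrix $W$ lie within $\sqrt p+u$ of $\sqrt m$, with probability at least $1-2e^{-u^2/2}$. In particular, $\|W^TW/m-I\|=o(1)$ with high probability when $p=O(k)$.

**(F2)** Suppose products $Az$ and $A^Ty$ of a standard Gaussian matrix are requested adaptively, possibly using independent randomness. Let $Z$ and $Y$ be the spans of the submitted vectors $z$ and $y$. Given the randomness and the answers, $A$ is distributed as a known matrix plus $P_{Y^\perp}\tilde AP_{Z^\perp}$, with $\tilde A$ standard Gaussian. This follows by conditioning on one product at a time; see [4].

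**(F3)** Let $G$ be standard Gaussian, $\Theta$ a compact set of unit vectors, and $\psi$ continuous on $\Theta$. Put $\Delta(v)=\max_{u\in\Theta}(\langle v,u\rangle-\psi(u))$. Gordon's min–max inequality, in the form given in [19], states that for every $c$,

$$\mathbb P\Big(\min_{\|y\|=1}\Delta(G^Ty)<c\Big)\le2\,\mathbb P\big(\Delta(g)-\|g'\|\le c\big).$$

**(F4)** Let $\Omega$ be a closed set of unit vectors with $\mathbb E\max_{u\in\Omega}\langle g,u\rangle\le(1-c)\sqrt m$ for a fixed $c>0$. Then the kernel of a standard Gaussian matrix with $m$ or $m-1$ rows misses $\Omega$ with high probability. This is Gordon's escape theorem; see [9].

### Proof of Theorem 2.1

We stop a run when it first locates a fraction $s$ of the support. Two changes of measure then remove the undiscovered and the discovered parts of the signal. Truncated likelihood ratios were used for matrix–vector lower bounds in [18].

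By conditioning on the seeds, we may assume that the runs are deterministic. Choose $0<s<\min\{1-D,1-\beta\}$ with

$$\limsup\frac{\ln N}{kL}<s+\beta\ln(1-s).$$

Let $h=\lfloor sk\rfloor$, and fix a small $\theta>0$ with $4\theta<\sqrt{1-D}-\sqrt s$. Constants in $O(\theta)$ depend only on $\beta$ and $s$.

We construct an event $\mathcal T$, common to all runs, such that $\mathbb P(\mathcal T)\to1$ and every run satisfies

$$\mathbb P\big(\mathcal T,\ \|\hat x-x\|^2\le Dk\big)\le e^{-[s+\beta\ln(1-s)-O(\theta)-o(1)]kL}. \tag{6}$$

For small $\theta$, a union bound over the runs then proves the theorem.

*Step 1: The event $\mathcal T$.* Append to $A$ an independent Gaussian column $A_0$, which the run ignores. Vectors in $\mathbb R^n$ receive zeroth coordinate $0$. Put

$$\nu=k-h+\theta k+\sigma^2,\qquad \tau=(1-\theta)\sqrt{m/\nu},\qquad M=ne^{-\tau^2/2}.$$

For each $h$-subset $H$ of $[n]$, define

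$$v_H=1_H+\sqrt{\theta k}\,e_0,\qquad \xi_H=b-Av_H,$$

$$U_H=\{i\in[n]\setminus H:\langle A_i,\xi_H\rangle\ge\tau\|\xi_H\|\}.$$

Let $\mathcal T$ be the event that every $h$-subset $H$ of $S$ satisfies

$$\|b\|^2\le(1+\theta)mk,\qquad \big|\|\xi_H\|^2-m\nu\big|\le\theta m\nu, \tag{7}$$

$$|U_H|\le2M,\qquad |S\setminus(H\cup U_H)|\le\theta k. \tag{8}$$

Apply (F1) to $W=[A_S,A_0,w]$. We have $\xi_H=Wc$ with $c=(1_{S\setminus H},-\sqrt{\theta k},\sigma)$ and $\|c\|^2=\nu$. With high probability, this gives (7) and

$$\Big\|\frac{W^T\xi_H}{\|\xi_H\|}-\sqrt{m/\nu}\,c\Big\|=o(\sqrt m)$$

uniformly in $H$. Hence only $o(k)$ indices of $S\setminus H$ lie outside $U_H$.

Given $S$ and $W$, the variable $|U_H\setminus S|$ is binomial with mean at most $M/2$. It exceeds $M$ with probability at most $e^{-M/6}$. Moreover $\tau^2/2\le(\beta/(1-s)+o(1))L$ and $\beta<1-s$, so $M/k\to\infty$. A union bound over at most $2^k$ sets $H$ proves that $\mathbb P(\mathcal T)\to1$.

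*Step 2: Stopping the run.* Let $\Pi_t$ consist of $b$ and the first $t$ answers. Let $Z_t$ be the span of the vectors $z$ submitted for products $Az$ among the first $t$ requests. Set $Z_0=\{0\}$ and $Z_{T+1}=Z_T+\operatorname{span}(\hat x)$. Then $\Pi_t$ determines $Z_0,\dots,Z_{t+1}$.

Choose by a fixed rule a $1/2$-net of the unit sphere of each $Z_t$, with at most $5^{T+1}$ points. For each point $u$ of this net, call

$$G(u)=\{i:u_i\ge\theta/\sqrt k\}$$

a *level set of time $t$*. It has at most $k/\theta^2$ elements.

Let $\mathcal H(\Pi_t)$ be the family of $h$-sets covered by at most $\theta^{-2}$ level sets of times at most $t+1$. Since (4) implies $T=o(kL)$,

$$|\mathcal H(\Pi_t)|\le\big(1+(T+1)5^{T+1}\big)^{\theta^{-2}}2^{k/\theta^4}=e^{o(kL)}. \tag{9}$$

We claim that if $\|\hat x-x\|^2\le Dk$, then some $t\in\{0,\dots,T\}$ and some $h$-set $H\subseteq S$ satisfy

$$H\in\mathcal H(\Pi_t),\qquad \|P_{Z_t}1_{S\setminus H}\|\le4\theta\sqrt k. \tag{10}$$

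Start with $F=\emptyset$ and process the times $1,\dots,T+1$ in order. While some level set $G$ of the current time has $|G\cap(S\setminus F)|\ge\theta^2k$, add $G\cap S$ to $F$. There are at most $\theta^{-2}$ additions in total. Let $F_t$ be the set after time $t$, with $F_0=\emptyset$.

For $J\subseteq S\setminus F_t$ and each net point $u$ of time $t$,

$$\langle u,1_J\rangle\le\sqrt{|J\cap G(u)|}+\theta\sqrt k\le2\theta\sqrt k.$$

Thus $\|P_{Z_t}1_J\|\le4\theta\sqrt k$. As $\hat x\in Z_{T+1}$,

$$\sqrt{(1-D)k}\le\|P_{Z_{T+1}}x\|\le\sqrt{|F_{T+1}|}+4\theta\sqrt k,$$

so $|F_{T+1}|\ge h$. Take $t$ with $|F_t|<h\le|F_{t+1}|$. Any $h$-set $H$ with $F_t\subseteq H\subseteq F_{t+1}$ satisfies (10).

*Step 3: Removing the undiscovered part.* Fix $t$ and deterministic sets $H\subseteq S$. Let $\mathcal E_{t,H,S}$ be the event that (7), (8) and (10) hold. Let $\mathcal E_{t,H}$ be the larger event that (7) holds and $H\in\mathcal H(\Pi_t)$. The latter does not involve $S$.

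Write $\mathbb P_S$ for the law of $(A,b)$ given $S$. Under a second law $\mathbb Q_H$, let $A$ be standard Gaussian and let $b=Av_H+\xi_H$, where $\xi_H\sim N(0,\nu I)$ is independent of $A$. Denote the $N(0,\nu I_m)$ density by $\phi_\nu$, and put $d=1_S-v_H$. Then $\|d\|^2+\sigma^2=\nu$ and

$$\frac{d\mathbb P_S}{d\mathbb Q_H}=\frac{\phi_{\sigma^2}(\xi_H-Ad)}{\phi_\nu(\xi_H)}.$$

Let $\mathcal G$ be generated by $\xi_H$, $Av_H$, $A^T\xi_H$ and the first $t$ answers, including their zeroth coordinates. The event $\mathcal E_{t,H,S}$ belongs to $\mathcal G$. Under $\mathbb Q_H$, fact (F2) applies with $Z=Z_t+\operatorname{span}(v_H)$ and $\dim Y\le T+1$.

The conditional expectation of $\phi_{\sigma^2}(\xi_H-Ad)$ is therefore a value of a Gaussian density with covariance

$$\sigma^2I+\|P_{Z^\perp}d\|^2P_{Y^\perp}.$$

Bounding this density by its maximum gives

$$\mathbb E_{\mathbb Q_H}\Big[\frac{d\mathbb P_S}{d\mathbb Q_H}\,\Big|\,\mathcal G\Big]\le e^{\|\xi_H\|^2/(2\nu)}\Big(\frac\nu{\sigma^2}\Big)^{(T+1)/2}\Big(1-\frac{\|P_Zd\|^2}\nu\Big)^{-m/2}. \tag{11}$$

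To estimate $P_Zd$, put $p=P_{Z_t^\perp}v_H$. The appended coordinate ensures that $\|p\|^2\ge\theta k$. Under (10),

$$|\langle p,d\rangle|=\big|\theta k+\langle1_H,P_{Z_t}1_{S\setminus H}\rangle\big|\le5\theta k.$$

Hence $\|P_Zd\|^2\le16\theta^2k+25\theta k$. By (4), (7) and (11),

$$\mathbb P_S(\mathcal E_{t,H,S})\le e^{m/2+[O(\theta)+o(1)]kL}\,\mathbb Q_H(\mathcal E_{t,H,S}). \tag{12}$$

Now average over $S\supseteq H$, noting that $\mathbb Q_H$ does not depend on $S$. For fixed $(A,b)$, the fraction of these sets that satisfy (8) is at most

$$2^k\Big(\frac{2M}{n-h}\Big)^{k-h-\theta k}\le e^{-m/2+[O(\theta)+o(1)]kL}.$$

This cancels the factor $e^{m/2}$ in (12). Since $\mathbb P(H\subseteq S)\le(k/n)^h$, we obtain

$$\mathbb P(H\subseteq S,\ \mathcal E_{t,H,S})\le e^{-[s-O(\theta)-o(1)]kL}\,\mathbb Q_H(\mathcal E_{t,H}). \tag{13}$$

*Step 4: Removing the discovered part.* Under a third law $\mathbb Q$, let $b\sim N(0,kI)$ be independent of the standard Gaussian matrix $A$. On the event (7),

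$$\frac{d\mathbb Q_H}{d\mathbb Q}=\frac{\phi_\nu(\xi_H)}{\phi_k(b)}\le(k/\nu)^{m/2}e^{\theta m}\le(1-s)^{-m/2}e^{\theta m}.$$

The law $\mathbb Q$ does not depend on $H$, so (9) gives

$$\sum_H\mathbb Q_H(\mathcal E_{t,H})\le(1-s)^{-m/2}e^{\theta m}\,\mathbb E_{\mathbb Q}|\mathcal H(\Pi_t)|\le e^{[-\beta\ln(1-s)+O(\theta)+o(1)]kL}.$$

Summing (13) over $H$ and over the $T+1$ values of $t$ proves (6). □

### Proof of Theorem 2.3

Normalize $\|x\|=1$, so that $\sigma=o(1)$. Relabel the coordinates so that $x$ is supported in $S=[k]$ and $|x_1|\ge\dots\ge|x_k|$. Put $R(i)=\sum_{j\ge i}x_j^2$. Then

$$x_i^2\ge\frac{R(i)}{k-i+1},\qquad R(i)\le\frac{k-i+1}k. \tag{14}$$

Choose $\lambda\in(0,1)$ and $D'\in(0,D)$ with

$$\int_{D'}^1(1-\lambda\beta/u)_+\,du<E_\beta(D)+\eta/2,$$

and choose $T$ with $\lambda^T\le D'$. For $0\le t<T$, define

$$J_t=\{i\le k:\ R(i)>D',\ \lambda^{t+1}<R(i)\le\lambda^t\},\qquad H=\bigcup_{t<T}J_t.$$

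We bound the probability that RC selects exactly $J_t$ at each iteration $t$. All iterates below belong to this prescribed trajectory. They are functions of $(A_S,w)$ only.

*Accuracy.* Apply (F1) to $[A_S,w]$. At each iteration,

$$y_S-x_S=\Big(I-\frac1mA_S^TA_S\Big)(x^t-x)_S+\frac\sigma mA_S^Tw.$$

By induction, $\|y_S-x_S\|=o(1)$ and $\|x^t-x_{H_t}\|=o(1)$ with high probability. Since $\|x_{H^c}\|^2\le D'$, the final squared error is less than $D$. The residual $r_t=b-Ax^t$ satisfies

$$\|r_t\|^2=m(R_t+o(1)),\qquad R_t:=\|x_{H_t^c}\|^2.$$

*Probability of one selection.* For large $L$ we have $p_\rho\le1/2$ and $\sum_\rho p_\rho\le2k$. If $\rho_i$ denotes the rank of $i$, the probability of selecting exactly $J_t$ is at least

$$\exp\Big(-\sum_{i\in J_t}\ln\lceil\rho_i/k\rceil-k\ln L-4k\Big). \tag{15}$$

Suppose $J_t\neq\emptyset$, so that $D'<R_t\le\lambda^t$. Put $Y=my/\|r_t\|$. Given $(A_S,w)$, the entries $Y_j$ with $j\notin S$ are independent standard Gaussians. Therefore, for $i\in J_t$,

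$$\mathbb E\big[\lceil\rho_i/k\rceil\mid A_S,w\big]\le2+e^{L-Y_i^2/2}\le3e^{(L-Y_i^2/2)_+}.$$

The positive part of $\ln\lceil\rho_i/k\rceil-(L-Y_i^2/2)_+$ thus has expectation at most $3$. By Markov's inequality, with high probability,

$$\sum_{i\in J_t}\ln\lceil\rho_i/k\rceil\le\sum_{i\in J_t}(L-Y_i^2/2)_++k\sqrt L.$$

The function $v\mapsto(L-v^2/2)_+$ is $\sqrt{2L}$-Lipschitz, and $\|Y_S-\sqrt{m/R_t}\,x_S\|=o(\sqrt m)$. Replacing $Y_i$ by $\sqrt{m/R_t}\,x_i$ therefore changes the last sum by $o(kL)$. Also, (14) gives $x_i^2/R_t\ge\lambda/(k-i+1)$ for $i\in J_t$.

*Total cost.* By (14), every $i\in H$ has $k-i+1>D'k$. Multiply the bounds (15) over the $T$ iterations. The negative logarithm of the probability of the trajectory is then at most

$$\sum_{D'k<j\le k}\Big(L-\frac{\lambda m}{2j}\Big)_++o(kL)=kL\int_{D'}^1\Big(1-\frac{\lambda\beta}u\Big)_+du+o(kL).$$

This is eventually less than $[E_\beta(D)+\eta]kL$. The last assertion of the theorem follows because the runs are independent given $(A,w)$. □

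### Proof of Corollary 2.4

There is $c=c(\beta)\in(0,1)$ such that, with high probability,

$$\|Az\|\ge c\sqrt m\,\|z\|\quad\text{for all $2k$-sparse }z. \tag{16}$$

Indeed, there are eventually at most $e^{2m/\beta}$ supports of size $2k$. By (F1), all the corresponding submatrices have norm at most $C\sqrt m$, with $C=C(\beta)$. On each support take a $c/C$-net of the unit sphere, of size $e^{O(k)}$. Each net point $u$ satisfies $\mathbb P(\|Au\|\le2c\sqrt m)\le(4ec^2)^{m/2}$. A union bound gives (16) for small $c$.

Normalize $\|x\|=1$, and apply Theorem 2.3 with accuracy $D_1=c^2D/4$ and with $\eta/2$. Some output is supported in $\operatorname{supp}(x)$ and has residual at most $(\sqrt{D_1}+o(1))\sqrt m$. Since $\sigma\|w\|=o(\sqrt m)$, the same bound holds for $\|A(\hat x-x)\|$. Now apply (16). □

### Preliminaries for Section III

Given $S$, rotational invariance gives

$$a=\chi\,\frac{1_S}{\sqrt k}+P_{1_S^\perp}g,$$

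where $\chi=\|b\|/\sqrt k$ has the $\chi_m$ distribution and is independent of $g$. Given $(S,a,b)$, the map $G=P_{b^\perp}A:1_S^\perp\to b^\perp$ is standard Gaussian.

Put $\bar a=\sqrt{m/k}$ and

$$M=k+Ln\,e^{-(\bar a-L^{1/4})^2/2}=ke^{(1-\beta+o(1))L}.$$

By concentration and Markov's inequality, with high probability,

$$\chi\le\sqrt m+\sqrt k,\quad \|a_S-\bar a1_S\|\le3\sqrt k,\quad \|A_S\|\le\sqrt m+2\sqrt k,\quad |U|\le M. \tag{17}$$

In particular $|S\setminus U|\le\ell$.

For $j\le k$ we have $\binom Bj\le e^k(B/k)^j$. Hence, when $|U|\le M$, uniformly for $p\le k$,

$$\#\{J:|J|=p,\ |J\setminus U|\le\ell\}\le e^{p(1-\beta)L+o(kL)}. \tag{18}$$

*Lemma 6.1:* Let $G'$ be a standard Gaussian matrix with at most $m$ rows, let $K$ be a polyhedron, and let $\rho>\sqrt m$. If $\mathbb P(\operatorname{dist}(g,K)\le\rho)<1/2$, then

$$\mathbb P(G'^Ty\in K\text{ for some unit }y)\le4e^{-(\rho-\sqrt m)^2/8}.$$

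*Proof:* We may assume $K\ne\emptyset$. In (F3), let $\psi$ be the support function of $K$, and let $\Theta$ be the set of unit vectors where it is finite. Since $K$ is a polyhedron, $\Theta$ is compact and $\psi$ is continuous on it. The function $\Delta$ is nonpositive on $K$ and equals the distance to $K$ elsewhere.

Letting $c\downarrow0$ bounds the probability by $2\,\mathbb P(\operatorname{dist}(g,K)\le\|g'\|)$. The median of the distance is at least $\rho$, while $\mathbb E\|g'\|\le\sqrt m$. Apply concentration to both variables with deviation $(\rho-\sqrt m)/2$. ■

### Proof of Theorem 3.1

*Step 1: A certificate.* Let $\mathcal S(a)$ be the family of $k$-sets $S'$ with $|S'\setminus U|\le\ell$ and $\langle a,1_{S'}\rangle>0$. Under (17) it contains $S$. For a fixed $j$, order this family by increasing $f_j(1_{S'})/\langle a,1_{S'}\rangle$, breaking ties by a fixed rule. Denote the order by $\prec$.

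Suppose $x=1_S$ is the unique minimizer of $f_j$ on $\{Az=b\}$. Then

$$0\notin\operatorname{conv}\{P_{b^\perp}A1_{S'}:S'\prec S\}.$$

Otherwise a nonnegative combination $z$ of these indicators, scaled so that $\langle a,z\rangle=\|b\|$, would satisfy $Az=b$. Convexity and homogeneity would give $f_j(z)\le f_j(x)$. But $z\ne x$, since $z$ has a positive entry outside $S$.

By separation, there is a unit vector $y\perp b$ such that $v=A^Ty$ satisfies

$$\langle v,1_{S'}\rangle\le0=\langle v,1_S\rangle\quad(S'\prec S),\qquad \|v_S\|\le\sqrt m+2\sqrt k. \tag{19}$$

Write $S=\{i_1<\dots<i_k\}$ and $t_l=\lceil(v_{i_l})_+\rceil$. Call an integer vector $t$ a *type* if it arises in this way from a vector of sum zero and norm at most $\sqrt m+2\sqrt k$. Types have $\|t\|_1=O(k\sqrt L)$, so there are $e^{o(kL)}$ of them.

Put $\lambda=\sqrt{2(1-\beta)L}$. Every real $u$ satisfies $\min\{u_+,\lambda\}\le|(1-\beta)u+\beta\lambda|$. Square this and sum over the entries of $v_S$. The cross term vanishes, and rounding contributes $o(kL)$. Thus every type satisfies

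$$\frac12\sum_l\min\{t_l,\lambda\}^2\le\frac{(1-\beta)^2m+\beta^2\lambda^2k}2+o(kL)=[\beta(1-\beta)+o(1)]kL. \tag{20}$$

By (19), $v_{S^c}$ belongs to the polyhedron

$$K_{j,S,t}=\Big\{u\in\mathbb R^{S^c}:\sum_{i\in S'\setminus S}u_i\le\sum_{l:\,i_l\notin S'}t_l\ \text{ for all }S'\prec S\Big\}.$$

For fixed $j$ and $t$, this polyhedron is determined by $(S,a)$. Call a set $S\in\mathcal S(a)$ *admissible for $(j,t)$* if

$$\mathbb P_g\big(\operatorname{dist}(g_{S^c},K_{j,S,t})\le L\sqrt k\big)\ge1/2.$$

Condition on $(S,a,b)$ and apply Lemma 6.1 to $G_{S^c}$. If $S$ is not admissible for $(j,t)$, a certificate of type $t$ for $f_j$ exists with probability at most $e^{-(1/8-o(1))kL^2}$. There are only $e^{O(kL)}$ pairs $(j,t)$. So, outside an event of probability $o(1)$, recovery implies that $S$ is admissible for some pair.

*Step 2: Counting admissible sets.* We adapt the probabilistic proof of Tuza's set-pair inequality [21]. Fix $a$ with $|U|\le M$, and fix $j$ and $t$. Let $I=\{l:t_l>\lambda\}$. Group the admissible sets according to their subset $\{i_l:l\in I\}$. By (18), there are at most $e^{|I|\lambda^2/2+o(kL)}$ groups.

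Draw a Gaussian vector $g\in\mathbb R^n$. Independently, mark each index with probability $L^{-2}$. For an admissible $S$, let $u^S$ be the point of $K_{j,S,t}$ nearest to $g_{S^c}$, and put

$$B_S=\{i\notin S:g_i-u^S_i\ge1\}.$$

Let $\mathcal A_S$ be the event that

1. $\lfloor g_{i_l}\rfloor=t_l+1$ for all $l\notin I$;
2. $\|g_{S^c}-u^S\|\le L\sqrt k$;
3. every index of $S$ is marked, and no index of $B_S$ is marked.

The first two conditions are independent, and the second implies $|B_S|\le kL^2$. Therefore

$$\mathbb P(\mathcal A_S)\ge\frac12L^{-2k}(1-L^{-2})^{kL^2}\prod_{l\notin I}\frac{e^{-(t_l+2)^2/2}}{\sqrt{2\pi}}\ge\exp\Big(-\frac12\sum_{l\notin I}t_l^2-o(kL)\Big).$$

Within one group these events are disjoint. Indeed, suppose that $S'\prec S$ and both events occur. Condition 3 gives $S'\cap B_S=\emptyset$. By condition 1 and the definition of a group, $\sum_{i\in S}\lfloor g_i\rfloor=\sum_{i\in S'}\lfloor g_i\rfloor$. Hence

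$$\sum_{i\in S'\setminus S}u^S_i>\sum_{i\in S'\setminus S}(\lfloor g_i\rfloor-1)=\sum_{i\in S\setminus S'}(\lfloor g_i\rfloor-1)=\sum_{l:\,i_l\notin S'}t_l.$$

This contradicts $u^S\in K_{j,S,t}$.

Each group thus has at most $\exp(\frac12\sum_{l\notin I}t_l^2+o(kL))$ members. Let $\mathcal L(a)$ be the list of sets admissible for some pair $(j,t)$, and take it to be empty if $|U|>M$. By (20),

$$|\mathcal L(a)|\le Ne^{[\beta(1-\beta)+o(1)]kL}.$$

*Step 3: The information in $a$.* The $\chi_m$ density is at most $1$. Hence the density of $a$ given $S$, relative to $N(0,I_n)$, is at most $\sqrt{2\pi}\,e^{\chi^2/2}$, where $\chi=\langle a,1_S\rangle/\sqrt k$. Under (17) this is at most $e^{[\beta+o(1)]kL}$. Consequently

$$\mathbb P\big(S\in\mathcal L(a),\ (17)\text{ holds}\big)\le\binom nk^{-1}e^{[\beta+o(1)]kL}\max_a|\mathcal L(a)|\le Ne^{-[(1-\beta)^2-o(1)]kL}.$$

The right side tends to zero. □

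### Proof of Theorem 3.2

The number of programs is bounded by (18). Under (17) we can choose a $q$-set $H$ with $S\setminus U\subseteq H\subseteq S$. This set serves as a normalization, much as a single coordinate does in the sparsest-vector programs studied in [10].

If $x$ is not the unique minimizer of (5), there is a nonzero $z\in\ker A$, supported in $U\cup S$, with

$$\langle1_{S\setminus H},z\rangle\le-p,\qquad p:=\|z_{S^c}\|_1. \tag{21}$$

Write $z=c1_S+z'$ with $z'\perp1_S$. Then $z'\ne0$, because $A1_S\ne0$, and $Gz'=0$.

Since $\langle a,z\rangle=0$, the definition of $U$ and (17) give

$$\bar a\Big|\sum_iz_i\Big|\le L^{1/4}p+3\sqrt k\,\|z_S\|.$$

We also have $|c|k\le p+|\sum_iz_i|$ and $\|z_S\|\le|c|\sqrt k+\|z'\|$. As $\bar a$ has order $\sqrt L$, it follows that

$$|c|k\le(1+o(1))p+o(\sqrt k)\|z'\|.$$

Let $\alpha_k=(k-q)/k$, which tends to $\alpha$. By (21),

$$p\le\alpha_k|c|k+|\langle1_{S\setminus H}-\alpha_k1_S,z'\rangle|\le\alpha_k|c|k+\sqrt{k\alpha_k(1-\alpha_k)}\,\|z'\|.$$

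Fix $\kappa>0$ with $\alpha/(1-\alpha)<\kappa^2<\beta/(1-\beta)$. The last two displays show that $p\le\kappa\sqrt k\,\|z'\|$ for all large $n$. Thus $z'/\|z'\|$ lies in

$$\Omega=\{u\perp1_S:\ \|u\|=1,\ \operatorname{supp}(u)\subseteq U\cup S,\ \|u_{S^c}\|_1\le\kappa\sqrt k\}.$$

This set is determined by $(S,a)$. Put $\mu=\sqrt{2\ln(M/k)}$. For $u\in\Omega$,

$$\langle g,u\rangle\le\|g_S\|+\mu\kappa\sqrt k+\|(|g_U|-\mu)_+\|.$$

Since $\mathbb E(|g_1|-\mu)_+^2\le e^{-\mu^2/2}=k/M$, the Gaussian width of $\Omega$ is at most

$$2\sqrt k+\mu\kappa\sqrt k=\Big(\kappa\sqrt{\tfrac{1-\beta}\beta}+o(1)\Big)\sqrt m.$$

The limiting coefficient is less than $1$. By (F4), $\ker G$ misses $\Omega$ with high probability, so no such $z$ exists. □
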